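# Interference Pricing for Multicell Beamforming: A Counterexample, and a Short Convergence Proof for a Corrected Mechanism Under Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the interference pricing mechanism of Escudero Garzás, Hong, Garcia and García-Armada for downlink coordinated beamforming. Their main theorem asserts that the transmit covariances converge with probability 1 to a KKT point of the rank-relaxed sum-rate problem. We show that this is false as stated. Under Rayleigh fading and for any fixed step size, convergence fails with positive probability as soon as one cell has two users. We then recover the full conclusion for a corrected mechanism, in which a base station updates each of its users once, at a power price that exactly clears its budget. With cyclic or independent random selection of base stations, the whole sequence converges with probability 1 to a KKT point whose covariances have rank at most one. For single-user cells and zero initial power prices the two mechanisms coincide, so the original theorem is proved in that case. The proof combines a matrix identity, the classical Łojasiewicz inequality and the Cauchy–Schwarz inequality.**

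***Index Terms*—Coordinated beamforming, interference pricing, Łojasiewicz inequality, non-convex optimization, sum-rate maximization.**

## I. Introduction

Base stations (BSs) that share a frequency band lower the rates of each other's users. Interference pricing coordinates them without a central controller. Each receiver announces the rate it loses per unit of additional interference, and each transmitter maximizes its own rate net of the resulting charges.

The mechanism of [1] applies this idea to a multiantenna downlink. Its users respond one at a time to interference prices and to a shadow price for power, which the serving BS adjusts by a subgradient step. According to [1, Theorem 1], the covariance matrices converge with probability 1 to a Karush–Kuhn–Tucker (KKT) point of the relaxed weighted sum-rate maximization problem.

Our goal is a simple proof of this conclusion. *We do not prove the theorem as printed, because it is false for multiuser cells.* We give counterexamples, and then prove the same conclusion, in the same Rayleigh fading model, after changing the way a BS shares its power among its users. The interference prices and the users' optimization problems are left intact. No change is needed when every cell has one user and the shadow prices start at zero.

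Section II discusses earlier work and Section III fixes the model. Section IV presents both mechanisms and the convergence theorem. Section V gives the counterexamples, and Section VI concludes. The convergence proof occupies Appendices A and B, and the counterexamples are verified in Appendices C and D.

## II. Literature Review and Summary of Contributions

Distributed interference pricing was developed in [2]. The observation that sequential priced updates increase the sum-rate, because a rate is convex in the interference, is found in [3]. General frameworks for such approximations [6], [7] establish that limit points are stationary, which is weaker than convergence of the iterates.

Two works are especially close to ours. In [4], the authors of [1] treat single-user cells in cyclic order and obtain stationarity of limit points, while for multiuser cells they propose a heuristic. Xu and Wang [5] bisect on the shadow price of a cell. For each trial price they iterate the users' updates until convergence, and they accept the outcome only if the payoff of the BS does not decrease. Our correction is a variant of their scheme, with one pass per trial price and no acceptance test. The rank-1 form of a user's response appears in [1], [4], [5].

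Convergence of a whole sequence is commonly derived from the Łojasiewicz inequality [8], an ascent estimate and a bound on the stationarity residual [9]. We follow this plan. For block methods, the usual argument needs bounded gaps between the updates of each block [10], and random selection does not provide them. Random selection has recently been handled in [11], [12]. In particular, [12] covers proximal-linear steps for a much larger class of objectives, using a virtual full update, a regularized desingularizing function and a conditional Borel–Cantelli lemma. For our analytic objective, a deterministic estimate on dyadic time intervals suffices. Summing over such intervals is an old device, associated with Zelenyak in the theory of gradient systems (see [13] for that theory).

Our contributions are the following.

1. We disprove [1, Theorem 1] for multiuser cells (Propositions 2 and 3).
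2. For channels in general position, we show that a user's utility falls off quadratically from its maximizer, uniformly in the prices (Proposition 1). This yields uniqueness, rank at most one and the ascent estimate at once, with no proximal term or rank reduction procedure.
3. For such channels, we prove convergence of the corrected mechanism by one argument that covers cyclic and random selection (Theorem 1).

No result of [1] is used. Beyond textbook facts, the only result we quote is the classical inequality of [8].

*Notation:* We write $\mathbf X\succeq\mathbf Y$ when $\mathbf X-\mathbf Y$ is positive semidefinite. Hermitian matrices, and tuples of them, carry the trace inner product $\langle\cdot,\cdot\rangle$ and the Frobenius norm $\|\cdot\|$. Logarithms are natural, and $[x]^+=\max\{x,0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line but do not depend on the iteration.

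## III. System Model and Problem Formulation

There are $M$ BSs with $K$ antennas each. BS $m$ has power budget $\bar p_m>0$ and serves a set $\mathcal N_m$ of single-antenna users. User $k$ is served by BS $m(k)$ with covariance $\mathbf W_k\succeq0$, and has noise power $\sigma_k^2>0$ and weight $\alpha_k>0$. (Users of weight zero can be given no power and deleted.) Let $\mathbf h_{m,k}\in\mathbb C^K$ be the channel from BS $m$ to user $k$, and put $\mathbf h_k=\mathbf h_{m(k),k}$. The signal power and the interference plus noise at user $k$ are

$$S_k=\mathbf h_k^H\mathbf W_k\mathbf h_k,\qquad I_k=\sigma_k^2+\sum_{j\ne k}\mathbf h_{m(j),k}^H\mathbf W_j\mathbf h_{m(j),k}.\tag{1}$$

Let $P_m(\mathbf W)=\sum_{k\in\mathcal N_m}\mathrm{Tr}\,\mathbf W_k$. Denote by $\mathcal F_m$ the set of covariance tuples of cell $m$ with $P_m\le\bar p_m$, and let $\mathcal F=\prod_m\mathcal F_m$. The relaxed problem is

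$$\max_{\mathbf W\in\mathcal F}\ R(\mathbf W)=\sum_k\alpha_k\log\left(1+\frac{S_k}{I_k}\right).\tag{R-WSRM}$$

A feasible point is realized by beamformers when every $\mathbf W_k$ has rank at most one. It is a *KKT point* if there are $\lambda_m\ge0$ such that, for all $m$ and $k\in\mathcal N_m$,

$$\nabla_kR\preceq\lambda_m\mathbf I,\qquad(\lambda_m\mathbf I-\nabla_kR)\mathbf W_k=0,\qquad\lambda_m(\bar p_m-P_m)=0.\tag{2}$$

Call $\mathbf N$ *normal* to $\mathcal F$ at $\mathbf W$ if $\langle\mathbf N,\mathbf Y-\mathbf W\rangle\le0$ for all $\mathbf Y\in\mathcal F$. The constraints are convex and strictly feasible, so $\mathbf W$ is a KKT point exactly when $\nabla R(\mathbf W)$ is normal at $\mathbf W$.

As in [1], *Rayleigh fading* means that all channel entries are independent $\mathcal{CN}(0,1)$ variables, drawn once before the iteration starts. The convergence proof uses only the following property, which then holds with probability 1.

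*Definition 1:* The channels are in *general position* if, for each BS $m$, any $K$ or fewer of its channels $\mathbf h_{m,k}$ to the users of the network are linearly independent.

## IV. Interference Pricing and Beamforming Mechanisms

### A. Interference Prices and Responses

The interference price of user $j$ and the matrix of charges faced by user $k$ are

$$T_j=\frac{\alpha_jS_j}{I_j(I_j+S_j)},\qquad\mathbf A_k=\sum_{j\ne k}T_j\,\mathbf h_{m(k),j}\mathbf h_{m(k),j}^H.\tag{3}$$

Let $\mathcal W_k=\{\mathbf X\succeq0:\mathrm{Tr}\,\mathbf X\le\bar p_{m(k)}\}$ and $\mathcal W=\prod_k\mathcal W_k\supseteq\mathcal F$. Given a state $\mathbf W\in\mathcal W$ and a shadow price $\lambda\ge0$, a *response* of user $k$ is a maximizer over $\mathcal W_k$ of the concave utility

$$U_k(\mathbf X)=\alpha_k\log\left(1+\frac{\mathbf h_k^H\mathbf X\mathbf h_k}{I_k(\mathbf W)}\right)-\mathrm{Tr}\big[(\mathbf A_k(\mathbf W)+\lambda\mathbf I)\mathbf X\big].\tag{4}$$

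This is the update [1, (16)], with the weights made explicit and the price written as the marginal rate loss. The gradient of $U_k$ is $\mathbf G_k(\mathbf X;\mathbf W)-\lambda\mathbf I$, where

$$\mathbf G_k(\mathbf X;\mathbf W)=\frac{\alpha_k\mathbf h_k\mathbf h_k^H}{I_k(\mathbf W)+\mathbf h_k^H\mathbf X\mathbf h_k}-\mathbf A_k(\mathbf W),\qquad\mathbf G_k(\mathbf W_k;\mathbf W)=\nabla_kR(\mathbf W).\tag{5}$$

The gradient is negative definite, and the response is therefore zero, whenever

$$\lambda>\alpha_k\|\mathbf h_k\|^2/\sigma_k^2.\tag{6}$$

*Proposition 1:* Fix channels in general position. There is $c>0$ such that, for all $k$, $\mathbf W\in\mathcal W$ and $\lambda\ge0$, every response $\mathbf X$ has rank at most one and satisfies

$$U_k(\mathbf X)-U_k(\mathbf Y)\ge c\,\|\mathbf X-\mathbf Y\|^2\qquad\forall\,\mathbf Y\in\mathcal W_k.\tag{7}$$

In particular, the response is unique and is continuous in $(\mathbf W,\lambda)$.

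*Proof:* See Appendix A. ■

### B. Two Rules for the Shadow Price

The *original mechanism* [1] selects one user $k$ per iteration. Either $k$ is drawn uniformly from the network, or the BSs take turns and $k$ is drawn uniformly from the current cell. The draws are independent of each other and of the channels. BS $m=m(k)$ sets

$$\lambda_m^t=\big[\lambda_m^{t-1}+\rho\,(P_m(\mathbf W^{t-1})-\bar p_m)\big]^+,\qquad\rho>0,\tag{8}$$

and replaces $\mathbf W_k$ by its response to $(\mathbf W^{t-1},\lambda_m^t)$.

The *clearing mechanism* starts from any $\mathbf W^0\in\mathcal F$. Its iteration $t$ has three steps.

1) *Selection.* A BS $m$ is selected, and it fixes any order of its users.

2) *Sweep.* For a trial price $\lambda$, start from $\mathbf W^{t-1}$ and let each user of the cell respond once, in that order, to the current state and to $\lambda$. Let $s(\lambda)$ be the power of the cell after this sweep.

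3) *Clearing.* Take $\lambda^t=0$ if $s(0)\le\bar p_m$. Otherwise take any $\lambda^t>0$ with $s(\lambda^t)=\bar p_m$. The outcome of the sweep at price $\lambda^t$ is $\mathbf W^t$.

For channels in general position, $s$ is continuous by Proposition 1 and vanishes for large $\lambda$ by (6). Hence $\lambda^t$ exists, and bisection converges to such a price. We assume that it is computed exactly, so that

$$\mathbf W^t\in\mathcal F,\qquad\lambda^t\big(\bar p_m-P_m(\mathbf W^t)\big)=0.\tag{9}$$

The search involves no signaling. A BS that knows the weights and its outgoing channels can evaluate (3) in every trial sweep from the values $(S_j,I_j)$ at the start of the iteration.

### C. Convergence of the Clearing Mechanism

*Definition 2:* A sequence of BS selections is *regular* if, for all large $n$, every BS is selected in each run of $n^2$ consecutive iterations within $(2^n,2^{n+1}]$.

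Cyclic selection is regular. Independent random selection, with each BS having probability at least $\pi_0>0$, is regular with probability 1. Indeed, the condition fails at level $n$ with probability at most $M2^n(1-\pi_0)^{n^2}$, and the Borel–Cantelli lemma applies.

*Theorem 1:* If the channels are in general position and the selections are regular, the clearing mechanism satisfies $\sum_t\|\mathbf W^t-\mathbf W^{t-1}\|<\infty$. The sequence $\mathbf W^t$ converges to a KKT point of (R-WSRM) whose covariances have rank at most one.

*Proof:* See Appendix B. ■

*Corollary 1:* Under Rayleigh fading, the conclusion of Theorem 1 holds with probability 1, from any $\mathbf W^0\in\mathcal F$, for

(a) the clearing mechanism with cyclic or random selection as above;

(b) the original mechanism with any $\rho>0$, if every cell has one user and all $\lambda_m^0=0$.

*Proof:* In (a), both hypotheses of Theorem 1 hold with probability 1. In (b) we have $\mathcal W=\mathcal F$. Both rules then keep every shadow price at zero, and the two mechanisms coincide. ■

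## V. Failure of the Original Mechanism in Multiuser Cells

The last part of [1, Appendix B] takes a convergent subsequence and asserts that advancing it by one iteration leaves its limit unchanged. This presupposes that the iterates do not oscillate. Under (8) they can.

*Proposition 2:* Suppose that some cell has at least two users. Fix any $\rho>0$, any $\mathbf W^0\in\mathcal F$ and any initial shadow prices. Under Rayleigh fading, the sequence $\mathbf W^t$ of the original mechanism fails to converge with positive probability.

*Proof:* See Appendix C. ■

Thus, with zero initial shadow prices, [1, Theorem 1] holds if and only if every cell has a single user.

Proposition 2 uses channels that are weak relative to $\rho$. One might therefore hope that every network is stabilized by a sufficiently small, possibly diminishing, step size. This also fails.

*Proposition 3:* There are a three-cell network with fixed channels (not in general position) and a feasible initial state with the following property. For every sequence of step sizes $\rho^t\in(0,10^{-6}]$ in (8), the probability that the original mechanism converges to a KKT point is zero.

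*Proof:* See Appendix D. ■

## VI. Conclusion

The convergence theorem of [1] is false for multiuser cells. Under Rayleigh fading, it is true for single-user cells started at zero shadow prices. Its conclusion extends to all cell sizes when each BS sweeps its users at an exact clearing price. We have not determined whether (8), with step sizes tuned to the realized channels, can be made to converge for almost every realization.

## Appendix A: Proof of Proposition 1

Let $\mathbf X$ be a response, and write $\mathbf h=\mathbf h_k$, $x=\mathbf h^H\mathbf X\mathbf h$ and $\beta=\alpha_k/(I_k+x)$. Since $\mathcal W$ is compact, $\beta$ lies between two positive constants. Let $\nu\ge0$ be the multiplier of the trace constraint in $\mathcal W_k$, and put $\mathbf B=\mathbf A_k+(\lambda+\nu)\mathbf I$. The optimality conditions for (4) are

$$\mathbf B\succeq\beta\mathbf h\mathbf h^H,\qquad\mathbf B\mathbf X=\beta\mathbf h\mathbf h^H\mathbf X,\qquad\nu\,(\bar p_{m(k)}-\mathrm{Tr}\,\mathbf X)=0.\tag{10}$$

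We claim that $\mathbf B\succeq\epsilon\mathbf I$ for some $\epsilon>0$ independent of $\mathbf W$, $\lambda$ and $\mathbf X$. Otherwise the least eigenvalue of $\mathbf B$ tends to zero along a sequence of instances, and so does $\lambda+\nu$. Passing to a subsequence on which $\beta$ and the interference prices converge, we obtain a singular matrix

$$\sum_{j\ne k}T_j^*\,\mathbf h_{m(k),j}\mathbf h_{m(k),j}^H\succeq\beta^*\mathbf h\mathbf h^H,\qquad\beta^*>0.$$

The channels with $T_j^*>0$ thus span a proper subspace that contains $\mathbf h$. By general position there are fewer than $K$ of them. Together with $\mathbf h$ they form a dependent family of at most $K$ channels, a contradiction.

The middle condition in (10) and its conjugate transpose give

$$\mathrm{Tr}[\mathbf B\mathbf X]=\beta x,\qquad\mathbf B\mathbf X\mathbf B=\beta^2x\,\mathbf h\mathbf h^H.\tag{11}$$

Since $\mathbf B$ is invertible, $\mathbf X$ has rank at most one.

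For $\mathbf Y\in\mathcal W_k$, put $y=\mathbf h^H\mathbf Y\mathbf h$ and $q=\mathrm{Tr}[\mathbf B\mathbf Y]-\beta y\ge0$. The logarithm is strongly concave on compact subintervals of $(0,\infty)$, and $\nu\,\mathrm{Tr}[\mathbf X-\mathbf Y]\ge0$ by (10). Hence

$$U_k(\mathbf X)-U_k(\mathbf Y)\ge\beta(x-y)+c(x-y)^2-\mathrm{Tr}[\mathbf B(\mathbf X-\mathbf Y)]=c(x-y)^2+q.\tag{12}$$

On the other hand, the norm of a positive semidefinite matrix is at most its trace, so (11) yields

$$\begin{aligned}\epsilon^2\|\mathbf X-\mathbf Y\|^2&\le\|\mathbf B^{1/2}(\mathbf X-\mathbf Y)\mathbf B^{1/2}\|^2\\&\le(\mathrm{Tr}[\mathbf B\mathbf X])^2+(\mathrm{Tr}[\mathbf B\mathbf Y])^2-2\,\mathrm{Tr}[\mathbf B\mathbf X\mathbf B\mathbf Y]\\&=\beta^2(x-y)^2+q(q+2\beta y).\end{aligned}\tag{13}$$

If $q\le1$, (12) and (13) give (7). If $q>1$, (12) alone gives (7), because $\mathcal W_k$ is bounded.

Uniqueness follows from (7). Continuity follows because the response is the unique maximizer of a jointly continuous function over a fixed compact set. ■

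## Appendix B: Proof of Theorem 1

Let $d_t=\|\mathbf W^t-\mathbf W^{t-1}\|$. Let $r(\mathbf W)$ be the distance from $\nabla R(\mathbf W)$ to the set of normals to $\mathcal F$ at $\mathbf W$.

*1) Ascent.* As a function of $I_j$, the term $\alpha_j\log(1+S_j/I_j)$ has slope $-T_j$, which is nondecreasing in $I_j$. The term therefore lies above its tangent. Consequently, when a user $k\in\mathcal N_m$ moves from $\mathbf Y$ to its response $\mathbf X$, the quantity $R-\lambda P_m$ gains at least $U_k(\mathbf X)-U_k(\mathbf Y)$. Summing (7) over the sweep gives

$$R(\mathbf W^t)-R(\mathbf W^{t-1})\ge c\,d_t^2+\lambda^t\big(P_m(\mathbf W^t)-P_m(\mathbf W^{t-1})\big)\ge c\,d_t^2,\tag{14}$$

where the last step uses (9) and $P_m(\mathbf W^{t-1})\le\bar p_m$. Thus $R(\mathbf W^t)$ increases to a finite limit $v$. Put $e_t=v-R(\mathbf W^t)$.

*2) Residual.* In iteration $t$, let $\mathbf V^{(k)}$ be the state to which user $k$ responds, and put $\mathbf N_k=\mathbf G_k(\mathbf W_k^t;\mathbf V^{(k)})$. Add the first-order optimality conditions of the users of the cell. For every $\mathbf Y\in\mathcal F_m$, we obtain from (9) that

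$$\sum_{k\in\mathcal N_m}\langle\mathbf N_k,\mathbf Y_k-\mathbf W_k^t\rangle\le\lambda^t\sum_{k\in\mathcal N_m}\mathrm{Tr}[\mathbf Y_k-\mathbf W_k^t]\le0.$$

Suppose that every BS is selected during $(a,b]$. The matrices $\mathbf N_k$ from the last selection of each BS then form a normal to $\mathcal F$ at $\mathbf W^b$. Each corresponding $\mathbf V^{(k)}$ is within $\sum_{a<t\le b}d_t$ of $\mathbf W^b$, and $\mathbf G_k$ is Lipschitz on $\mathcal W_k\times\mathcal W$. By (5), Cauchy–Schwarz and (14),

$$r(\mathbf W^b)^2\le C\Big(\sum_{a<t\le b}d_t\Big)^2\le C(b-a)(e_a-e_b).\tag{15}$$

*3) Łojasiewicz inequality.* We use the following result [8]: *if $f$ is real-analytic near $\mathbf z_0\in\mathbb R^d$, there are $\theta\in(1,2)$ and $C$ such that $|f(\mathbf z)-f(\mathbf z_0)|^\theta\le C\|\nabla f(\mathbf z)\|^2$ for all $\mathbf z$ near $\mathbf z_0$.* It implies that, for some $\theta\in(1,2)$ and all large $t$,

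$$e_t^\theta\le C\,r(\mathbf W^t)^2.\tag{16}$$

Constrained versions of this kind are known [14]. We derive (16) directly by factoring the covariances, as in [15].

Let $\mathbf z_m\ne0$ list the real coordinates of matrices $\mathbf Z_k\in\mathbb C^{K\times K}$, $k\in\mathcal N_m$, together with one slack coordinate. Define $\Psi_k(\mathbf z)=\bar p_m\mathbf Z_k\mathbf Z_k^H/\|\mathbf z_m\|^2$. The analytic map $\Psi$ takes values in $\mathcal F$, and it maps the compact set $\Sigma=\{\mathbf z:\|\mathbf z_m\|=1\ \forall m\}$ onto $\mathcal F$.

If $\mathbf N$ is normal at $\Psi(\mathbf z)$, then $\mathbf z$ maximizes $\langle\mathbf N,\Psi(\cdot)\rangle$, so $D\Psi(\mathbf z)^T\mathbf N=0$. Hence $f=R\circ\Psi$ satisfies $\nabla f=D\Psi^T(\nabla R-\mathbf N)$, and $\|\nabla f(\mathbf z)\|\le C\,r(\Psi(\mathbf z))$ on $\Sigma$. Cover $\Sigma\cap\{f=v\}$ by finitely many open neighborhoods on which the quoted inequality holds. By compactness, they contain all points of $\Sigma$ at which $|f-v|$ is small enough. Taking the largest exponent and constant gives (16).

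*4) Finite length.* Put $E_n=e_{2^n}$. For large $n$, the interval $(2^n,2^{n+1}]$ contains $\lfloor2^n/n^2\rfloor$ disjoint runs $(a,b]$ of length $n^2$, and each run selects every BS. By (15) and (16), each satisfies $E_{n+1}^\theta\le e_b^\theta\le Cn^2(e_a-e_b)$. Summing over the runs gives

$$E_{n+1}^\theta\le C\,n^4\,2^{-n}E_n.\tag{17}$$

Since $\theta<2$, we can choose $\kappa>1$ with $\kappa\theta<\kappa+1$. For $y_n=2^{\kappa n}E_n$ and large $n$, (17) gives

$$y_{n+1}^\theta\le C\,n^4\,2^{-(\kappa+1-\kappa\theta)n}\,y_n\le y_n.$$

Thus $y_{n+1}\le\max\{1,y_n\}$, so $y_n$ is bounded. By Cauchy–Schwarz and (14),

$$\sum_{2^n<t\le2^{n+1}}d_t\le C\sqrt{2^nE_n}\le C\,2^{-(\kappa-1)n/2}.$$

The right side is summable in $n$. Hence $\sum_td_t<\infty$, and $\mathbf W^t$ converges to some $\mathbf W^*\in\mathcal F$.

Finally, the first inequality in (15), with $(a,b]=(2^{n-1},2^n]$, shows that $r(\mathbf W^{2^n})\to0$. There are thus normals at $\mathbf W^{2^n}$ that converge to $\nabla R(\mathbf W^*)$. Passing to the limit in their defining inequality shows that $\mathbf W^*$ is a KKT point. The rank bound of Proposition 1 is also preserved in the limit. ■

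## Appendix C: Proof of Proposition 2

Let cell $m$ have $N\ge2$ users, and count only the iterations of BS $m$. Consider the set

$$\Lambda=\Big\{a\lambda_m^0+\rho\Big(n\bar p_m+\sum_{k\in\mathcal N_m}n_k\mathrm{Tr}\,\mathbf W_k^0\Big):\ a\in\{0,1\},\ n\in\mathbb Z,\ n_k\in\{0,\dots,N\}\Big\}.$$

It is a finite union of arithmetic progressions, so it has a least positive element $\eta$. This number does not depend on the channels.

Suppose that all channel norms lie in $[\delta,2\delta]$. Uniformly on $\mathcal W$, we have $T_j=O(\delta^2)$ and $\|\mathbf A_k\|=O(\delta^4)$ as $\delta\to0$. For small enough $\delta$, the users of cell $m$ therefore behave as follows.

- At price $\lambda=0$, every response has trace $\bar p_m$. Indeed, for $\mathbf u=\mathbf h_k/\|\mathbf h_k\|$ we have $\mathbf u^H\mathbf G_k\mathbf u\ge c\delta^2-C\delta^4>0$, so any unused power could be spent profitably along $\mathbf u\mathbf u^H$.
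- At any price $\lambda\ge\eta$, the response is zero by (6).

With positive probability, the channels are of this kind, the first $N$ iterations select $N$ distinct users, and every user is selected infinitely often. On this event each initial trace enters (8) at most $N$ times. By induction, every price $\lambda_m^t$ lies in $\Lambda$ and every response has trace $0$ or $\bar p_m$.

If $\mathbf W^t$ converged, these traces would eventually be constant, and so would the increment in (8). The price would then be either eventually always zero or eventually always positive.

In the first case all traces become $\bar p_m$, so the increment is $\rho(N-1)\bar p_m>0$ and the price leaves zero. In the second case all traces become zero, so the increment is $-\rho\bar p_m$ and the price reaches zero. Both cases are contradictory. ■

## Appendix D: Proof of Proposition 3

*1) The network.* Take $K=2$, unit weights, $\gamma=10^4$ and $\delta=1/(4\gamma)$. Let $\mathbf u_1,\mathbf u_2$ be the standard basis. BS 1 has budget 2 and serves users 1 and 2, which have channels $\mathbf u_1,\mathbf u_2$ and noise power $\gamma$. Its channels to users 3 and 4 are $\mathbf u_1\pm\mathbf u_2$. Each of these two users has noise power 1 and its own BS. That BS has budget $\delta$, a unit-norm channel to its user, and zero channels to all other users.

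Start with zero shadow prices, $\mathbf W_1=\mathbf W_2=0$, and full-power matched beams for users 3 and 4. These two beams never change. We condition on the order in which the BSs act and count only the iterations of BS 1. Each selects user 1 or 2 with probability $1/2$, independently.

Suppose that $\mathbf W_k=p_k\mathbf u_k\mathbf u_k^H$ for $k=1,2$, and put $s=p_1+p_2$. With $\{k,l\}=\{1,2\}$,

$$\mathbf A_k=\pi(s)\mathbf I+T_l\mathbf u_l\mathbf u_l^H,\qquad\pi(s)=\frac2{1+s}-\frac2{1+s+\delta}.$$

The utility of user $k$ depends only on the diagonal of $\mathbf X$ and strictly decreases in its $l$th entry. So the response keeps the assumed form, with power

$$p_k'=\min\left\{2,\left[\frac1{\lambda+\pi(s)}-\gamma\right]^+\right\}.\tag{18}$$

Since $\pi\le1/(2\gamma)$, we have $\partial R/\partial p_k=1/(\gamma+p_k)-\pi(s)>0$. A KKT point of this form therefore has $s=2$. It also has $p_1=p_2$, because the smaller power would have the larger derivative. By (18), convergence to a KKT point thus forces the state $z_t=(p_1^{t-1},p_2^{t-1},\lambda_1^t)$ to tend to

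$$z^*=(1,1,\lambda^*),\qquad\lambda^*=\frac1{\gamma+1}-\pi(2)>0.$$

The state never equals $z^*$. Indeed, if $z_{t+1}=z^*$, then (8) gives $\lambda_1^t=\lambda^*$. As $\pi$ is strictly decreasing, (18) gives $p_1^{t-1}+p_2^{t-1}=2$. The user not selected already had power 1, so $z_t=z^*$. Repeating this contradicts the initial condition.

*2) Instability.* Put $x_k=p_k-1$, $\xi=x_1+x_2$ and $\mu=(\gamma+1)^2(\lambda-\lambda^*)$. Let $b=-(\gamma+1)^2\pi'(2)$, which exceeds 360, and define

$$g_k=b\xi-\mu-x_k,\qquad L=\max\{|\mu|,|g_1|,|g_2|\}.$$

Since $(2b-1)\xi=g_1+g_2+2\mu$, the quantity $L$ is a norm of $z-z^*$. Near $z^*$, selecting user $k$ produces the next state

$$x_k'=x_k+g_k+O(L^2),\qquad x_l'=x_l,\qquad\mu'=\mu+\tau\xi',$$

where $\tau=(\gamma+1)^2\rho^{t+1}<101$. With $\omega=\tau/(2b-1)\in(0,1/2)$, substitution gives

$$\begin{aligned}\mu&=(1-2\omega)\mu'-\omega(g_1'+g_2'),\\bg_k&=g_k'+\mu'-\mu+O(L^2),\\g_l&=g_l'-g_k'+O(L^2).\end{aligned}$$

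Hence $|\mu|\le L'$, $b|g_k|\le3L'+O(L^2)$ and $|g_l|\le2L'+O(L^2)$, uniformly in the step size.

Let $0<L\le\epsilon$ with $\epsilon$ small. If $L=|\mu|$, then $L'\ge L$ for either selection. If $L=|g_j|$, then $L'\ge100L$ when user $j$ is selected, and $L'\ge L/3$ otherwise. Because $\frac12\big(\frac1{10}+\sqrt3\big)<1$, in both cases

$$\mathbb E\big[(L')^{-1/2}\mid\text{past}\big]\le L^{-1/2}.$$

For each $t_0$, the process $L_t^{-1/2}$, $t\ge t_0$, stopped when $L_t$ first exceeds $\epsilon$, is therefore a nonnegative supermartingale. It is bounded with probability 1. If $L_t\to0$, however, then for some $t_0$ this process is never stopped and tends to infinity. Thus $z_t\to z^*$ has probability zero. ■
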